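# The Secrecy Capacity Region of the Thermal Bosonic Broadcast Channel under Coherent-State Signaling or at Least 6 dB of Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends confidential messages to $K$ receivers through a passive optical network that also feeds an eavesdropper. All unused input ports carry thermal noise with the same mean photon number $b$, and every party may perform arbitrary quantum measurements. We show that secret superposition of Gaussian coherent-state codebooks achieves the secrecy capacity region in two settings. If the transmitter uses coherent states, this holds for all transmissivities and all $b$. If it may use arbitrary states, entangled across channel uses, this holds when $b=0$ or when no transmissivity exceeds $\max\{1/(1+e),\,b/(1+b)\}$. In particular, it holds at every temperature once each link has 6 dB of loss. The converse rests on a sharp three-point entropy inequality of Costa type for the multimode thermal attenuator, valid when the two larger transmissivities sum to at most one. Finally, we give a degraded channel with unequal noise temperatures on which circularly symmetric Gaussian layers are strictly suboptimal.

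## I. Introduction

At optical frequencies, a secrecy guarantee should hold against every measurement that quantum mechanics allows. The classical Gaussian channel must then be replaced by the bosonic channel with thermal noise. This paper studies secure broadcasting over that channel.

The wire-tap channel is due to Wyner [1]. Bagherikaram, Motahari and Khandani [2] studied Gaussian broadcasting to several receivers in the presence of an external eavesdropper, in parallel with Ekrem and Ulukus [3] and Liu, Liu, Poor and Shamai [4]. For degraded channels, the optimal scheme superposes Gaussian codebooks and randomizes within each layer. Following [2], we call it secret superposition coding. The converse in [2] follows Bergmans [5], but it must compare three noise levels, those of two receivers and of the eavesdropper. It therefore uses Costa's entropy power inequality [6] in place of Shannon's.

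Guha, Shapiro and Erkmen [7], [8] introduced the bosonic broadcast and wire-tap problems and tied them to minimum output entropy conjectures. The unconstrained conjecture was proved in [9]. The constrained one was proved for one mode in [10] and for entanglement-breaking channels in [11]. The recent proof of the entropy photon-number inequality [12] settles it for the multimode thermal attenuator, and gives the two-receiver pure-loss broadcast region without secrecy. Pereg, Ferrara and Bloch [13] studied confidential and layered messages on bosonic channels, with converses for pure loss and inner bounds for thermal noise.

These entropy inequalities are counterparts of Shannon's inequality and compare two noise levels. Concavity results are also known, for the exponential entropy power under additive noise [14], [15] and for the entropy under pure loss [16]. They are not tight for thermal states, so they do not give an exact rate region.

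We prove a three-point inequality for the thermal attenuator that is tight for thermal states, at every temperature and for any number of modes (Theorem 1). We also prove that, below an explicit transmissivity, coherent states minimize the difference of two output entropies (Theorem 2). In that range this strengthens the minimum output entropy theorem of [9]. Together, the two results give the secrecy capacity region in the settings stated in the abstract (Theorem 3).

The use of quantum Fisher information and de Bruijn identities goes back to König and Smith [17]. The metrics we use belong to Petz's family [18], and our plan is modeled on the classical single-crossing argument of [19]. Logarithmic-mean metrics, and a thermal-balance defect like the one in Section V, also appear in [12]. The new step is a Stam inequality in which the metric changes with the transmissivity. It holds because two receivers together cannot collect more light than was sent.

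Section II describes the model. Section III states the entropy inequalities and establishes the capacity region. Sections IV and V prove the inequalities. Section VI treats unequal temperatures, and Section VII concludes.

## II. Preliminaries

In one use of the Secure Bosonic Broadcast Channel (SBBC), an input mode $a$ is mixed by a passive linear network with independent thermal modes of mean photon number $b\ge0$. The outputs go to receivers $Y_1,\dots,Y_K$ and to an eavesdropper $Z$. Their transmissivities satisfy
$$1>\eta_1\ge\dots\ge\eta_K>\eta_Z\ge0,\qquad \eta_1+\dots+\eta_K+\eta_Z\le1. \tag{1}$$
A receiver with $\eta_k\le\eta_Z$ has zero secrecy rate and is omitted.

Over $n$ uses, an output of transmissivity $\eta$ sees the thermal attenuator $\Phi_\eta$. On the displacement operators $D(z)=\exp\sum_j(z_ja_j^\dagger-\bar z_ja_j)$, $z\in\mathbb C^n$, its adjoint acts by
$$\Phi_\eta^*(D(z))=e^{-(1-\eta)(b+1/2)|z|^2}D(\sqrt\eta\,z). \tag{2}$$
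Since $\Phi_\lambda\circ\Phi_\eta=\Phi_{\lambda\eta}$, the channel is degraded.

The messages $W=(W_1,\dots,W_K)$ are independent and uniform, with rates $R_k$ in nats. A code assigns an $n$-mode state $\rho_w$ to each message tuple and a measurement to each receiver. The mean photon number per mode, averaged over messages, is at most $P>0$. A *coherent-state code* is one in which every $\rho_w$ is a mixture of coherent states.

**Definition 1.** A rate tuple is achievable if there are codes with vanishing average error probability and $\frac1nI(W;Z^n)\to0$. The closure of the set of achievable tuples is $\mathcal C$. The corresponding region for coherent-state codes is $\mathcal C_{\rm coh}$.

Let $\tau_y$ be the product thermal state with $y$ photons per mode. Its entropy per mode is $g(y)=(1+y)\log(1+y)-y\log y$, and we write $L(y)=g'(y)=\log(1+1/y)$. For an $n$-mode state $\rho$ of finite energy and a reference photon number $x\ge0$ with $x+b>0$, put
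$$f(\eta)=\tfrac1nS(\Phi_\eta(\rho)),\qquad X(\eta)=\eta x+(1-\eta)b,$$
$$\Gamma(\eta)=g(X(\eta))-f(\eta),\qquad m(\eta)=\partial_x\,g(X(\eta))=\eta L(X(\eta)),$$
with $m(0)=0$. A dot denotes $d/d\eta$. The function $m$ is strictly increasing, because
$$\dot m(\eta)=L(X)+\frac{b-X}{X(1+X)}=\int_0^1w_\eta(s)\,ds,\qquad w_\eta(s)=\frac{s+b}{(s+X(\eta))^2}. \tag{3}$$
We use throughout that entropy is continuous on sets of states with bounded energy [20].

## III. The Capacity Region of the SBBC

Let
$$\Delta_k(x)=g(\eta_kx+(1-\eta_k)b)-g(\eta_Zx+(1-\eta_Z)b).$$
By (3), $\Delta_k$ is strictly increasing.

**Definition 2.** The Gaussian rate region $\mathcal R^G$ consists of the nonnegative tuples satisfying
$$R_k\le\Delta_k(x_k)-\Delta_k(x_{k-1}),\qquad k=1,\dots,K, \tag{4}$$
for some $0=x_0\le x_1\le\dots\le x_K=P$.

The converse uses two inequalities. Both hold for every $n$ and every $n$-mode state of finite energy.

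**Theorem 1.** *Let $x,b\ge0$ with $x+b>0$. If $0\le\eta_-<\eta_0<\eta_+$ and $\eta_0+\eta_+\le1$, then*
$$\frac{\Gamma(\eta_0)-\Gamma(\eta_-)}{m(\eta_0)-m(\eta_-)}\le\frac{\Gamma(\eta_+)-\Gamma(\eta_0)}{m(\eta_+)-m(\eta_0)}. \tag{5}$$
*Equality holds for $\rho=\tau_x$.*

*Remark 1.* For $b>0$, the condition $\eta_0+\eta_+\le1$ cannot simply be dropped. Take $x=0$ and a squeezed vacuum. Then $\Gamma<0$ on $(0,1)$, while $\Gamma\to0$ and $m\to\infty$ as $\eta\to1$. Such a $\Gamma$ is not a convex function of $m$.

**Theorem 2.** *Let $b>0$ and $\eta_*=\max\{1/(1+e),\,b/(1+b)\}$. Then $f(\eta)-g((1-\eta)b)$ is nondecreasing on $[0,\eta_*]$.*

We also need a standard bound. If $\rho$ has $\bar x$ photons per mode, the relative entropy per mode of $\Phi_\eta(\rho)$ with respect to $\Phi_\eta(\tau_x)$ is $\Gamma(\eta)+(\bar x-x)m(\eta)$. By data processing, this is nondecreasing in $\eta$. Hence
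$$\Gamma\text{ is nondecreasing whenever }x\ge\bar x. \tag{6}$$

**Theorem 3.** *For every SBBC, $\mathcal C_{\rm coh}=\mathcal R^G$. If $\eta_1\le\eta_*$ or $b=0$, then also $\mathcal C=\mathcal R^G$.*

*Proof.* Achievability by coherent-state codes, even with $I(W;Z^n)\to0$, is proved in Appendix B.

For the converse, we first show that each state $\rho_w$ satisfies
$$f(\eta_k)-f(\eta_Z)\ge\Delta_k(0),\qquad k=1,\dots,K. \tag{7}$$
There are three cases.

- If $\rho_w$ is a mixture of coherent states, then $f(\eta)-g((1-\eta)b)$ is the Holevo information per mode of that mixture at the output. It is nondecreasing in $\eta$ by data processing.
- If $b>0$ and $\eta_1\le\eta_*$, then (7) follows from Theorem 2.
- If $b=0$, split the input into three outputs $Z,Z',F$ with transmissivities $\eta_Z,\eta_Z,\eta_k-\eta_Z$, as (1) permits. Both $S(F|Z)$ and $S(F|Z')$ equal $n(f(\eta_k)-f(\eta_Z))$. Their sum is nonnegative by weak monotonicity.

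For $0\le k\le K$, let $f_k(\eta)$ be the output entropy per mode conditioned on $W_{>k}=(W_{k+1},\dots,W_K)$. Put $d_k(\eta)=f_k(\eta)-f_k(\eta_Z)$. Fano's inequality, the Holevo bound and the secrecy condition give
$$R_k\le\tfrac1n\big[I(W_k;Y_k^n|W_{>k})-I(W_k;Z^n|W_{>k})\big]+o(1)=d_k(\eta_k)-d_{k-1}(\eta_k)+o(1). \tag{8}$$
Data processing gives $d_{k-1}(\eta)\le d_k(\eta)$ for $\eta\ge\eta_Z$. With (7), this yields
$$\Delta_k(0)\le d_{k-1}(\eta_k)\le d_k(\eta_k). \tag{9}$$

We now choose $x_K\ge\dots\ge x_1$ so that $d_k(\eta_k)\le\Delta_k(x_k)$. By (6), we can take $x_K=P$. Suppose $x_k$ has been chosen and $k\ge2$. By (9), there is $x_{k-1}\in[0,x_k]$ with
$$d_{k-1}(\eta_k)=\Delta_k(x_{k-1}).$$
We claim that $d_{k-1}(\eta_{k-1})\le\Delta_{k-1}(x_{k-1})$. This is trivial if $\eta_{k-1}=\eta_k$.

Otherwise, note that (5) is affine in $f$, so it holds for the average $f_{k-1}$. Apply it at $(\eta_Z,\eta_k,\eta_{k-1})$ with $x=x_{k-1}$, which is allowed by (1). The left side vanishes, so $\Gamma(\eta_{k-1})\ge\Gamma(\eta_k)=\Gamma(\eta_Z)$. This is the claim. If $b=x_{k-1}=0$, use $x>0$, for which the left side is nonnegative, and let $x\downarrow0$.

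Substituting into (8), and using (9) for $k=1$, gives (4) up to $o(1)$. The region $\mathcal R^G$ is closed, so the converse follows. ∎

*Remark 2.* Let $b\to\infty$ with $P/b$ fixed. Then $\eta_*\to1$, and (4) tends to the classical secrecy region of the complex scalar Gaussian channel with noise variances $(1-\eta)b/\eta$.

Costa's inequality says that entropy power is concave in the noise variance. Theorems 1 and 2 give a corresponding statement for the entropy photon number.

**Corollary 1.** *Let $b>0$ and $N(\eta)=g^{-1}(f(\eta))$. Suppose $0\le\eta_-<\eta_0<\eta_+$, with $\eta_0\le\eta_*$ and $\eta_0+\eta_+\le1$. If $\eta_0=\mu\eta_++(1-\mu)\eta_-$, then*
$$N(\eta_0)\ge\mu N(\eta_+)+(1-\mu)N(\eta_-).$$

*Proof.* By Theorem 2 and (6), some $x\ge0$ gives $\Gamma(\eta_0)=\Gamma(\eta_-)=:-c$. Then (5) gives $\Gamma(\eta_+)\ge-c$. Also $c\ge0$. Indeed $\Gamma(0)=0$, and if $\eta_->0$ we apply (5) at $(0,\eta_-,\eta_0)$.

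Put $\varphi(y)=g^{-1}(c+g(y))\ge y$. Then $N=\varphi(X)$ at $\eta_-$ and $\eta_0$, and $N\le\varphi(X)$ at $\eta_+$. It suffices to show that $\varphi$ is concave. The sign of $\varphi''(y)$ is that of $\varrho(y)-\varrho(\varphi(y))$, where $\varrho=g''/g'^2=-(2\sinh(L/2)/L)^2$. The function $\varrho$ is increasing in $y$, so $\varphi''\le0$. ∎

## IV. The Three-Point Entropy Inequality

Call a state *regular* if, for some $M$, it is supported and faithful on the subspace with at most $M$ photons. Every finite-energy state is a limit of regular states with bounded energy. The case $b=0$ of Theorem 1 follows from the case $b>0$ by continuity.

In this section and the next we therefore assume that $\rho$ is regular, $b>0$ and $0<\eta<1$. For $s\in[0,1]$ we write
$$t=1-s,\quad \nu=(1-\eta)b,\quad \alpha=\frac\nu\eta,\quad \beta=\frac{1+\nu}\eta,\quad \sigma=t\alpha+s\beta=\frac{s+b}{\eta}-b.$$
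The symbols $t',\alpha',\beta',\sigma',X'$ refer to a second pair $(\eta',s')$.

### A. A Family of Fisher Informations

Let $\rho_\eta=\Phi_\eta(\rho)=\sum_ip_i|i\rangle\langle i|$. Fix a mode $j$ and put $a_{li}=\langle l|a_j|i\rangle$. The commutation relation gives $\sum_{l,i}|a_{li}|^2(p_l-p_i)=1$. For $0<s<1$, define
$$h_j(\eta,s)=\sum_{l,i}|a_{li}|^2\frac{(p_l-p_i)^2}{sp_l+tp_i}\in(0,\infty).$$

**Lemma 1.** *The state $\rho_\eta$ is faithful, $f$ is differentiable, and*
$$\eta\dot f(\eta)=1-\frac1n\sum_j\int_0^1(s+b)\,h_j(\eta,s)\,ds.$$

The proof is in Appendix A. Since $\eta\frac d{d\eta}g(X)=1-\int_0^1\frac{s+b}{s+X}ds$, we obtain
$$\eta\dot\Gamma(\eta)=\frac1n\sum_j\int_0^1(s+b)\Big(h_j(\eta,s)-\frac1{s+X}\Big)ds. \tag{10}$$

For a bounded operator $B$, let
$$\|B\|_s^2=s\operatorname{tr}\rho_\eta BB^\dagger+t\operatorname{tr}\rho_\eta B^\dagger B=\sum_{l,i}|B_{li}|^2(sp_l+tp_i).$$
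We have $\operatorname{tr}([a_j^\dagger,\rho_\eta]B)=\sum_{l,i}(p_l-p_i)B_{li}\bar a_{li}$. The Cauchy–Schwarz inequality, together with testing on finite matrices, gives
$$h_j(\eta,s)=\sup_{B\ne0}\frac{|\operatorname{tr}([a_j^\dagger,\rho_\eta]B)|^2}{\|B\|_s^2}. \tag{11}$$
The displacement operators act irreducibly. By Kaplansky's density theorem, their finite linear combinations approximate any bounded $B$ in $\|\cdot\|_0$ and $\|\cdot\|_1$ simultaneously. The supremum in (11) may be restricted to such combinations.

### B. A Generating Function

For a finite sum $A=\sum_zc_zD(z)$, put
$$A_\eta=\sum_zc_z\,e^{(\alpha+\beta-1)|z|^2/2}D(z/\sqrt\eta).$$
By (2), $\Phi_\eta^*(A_\eta)=A$. Every finite combination of displacements is of the form $A_\eta$. With $\zeta=\sum_jz_j\bar z'_j$, define the entire function
$$G_A(p,r)=\sum_{z,z'}c_z\bar c_{z'}\operatorname{tr}\big(\rho D(z-z')\big)\,e^{(p-1/2)\bar\zeta+(r-1/2)\zeta}.$$
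It does not depend on $\eta$.

**Lemma 2.** *We have*
$$\operatorname{tr}\rho_\eta A_\eta A_\eta^\dagger=G_A(\beta,\alpha),\qquad \operatorname{tr}\rho_\eta A_\eta^\dagger A_\eta=G_A(\alpha,\beta),$$
*and $G_A(1,0)=\operatorname{tr}\rho AA^\dagger$, $G_A(0,1)=\operatorname{tr}\rho A^\dagger A$. At each of the points $(1,0)$ and $(0,1)$, all Taylor coefficients of $G_A$ are nonnegative quadratic forms in $A$, and $\partial_pG_A\ge|\operatorname{tr}\rho[A,a_j^\dagger]|^2$.*

*Proof.* We have $D(z)D(z')^\dagger=e^{(\bar\zeta-\zeta)/2}D(z-z')$, and reversing the product conjugates the phase. Applying (2) and $\beta-\alpha=1/\eta$ gives the four identities.

Next, $[D(z),a_j^\dagger]=-\bar z_jD(z)$ and $[a_j,D(z)]=z_jD(z)$. Hence
$$\partial_pG_A=\sum_jG_{[A,a_j^\dagger]},\qquad \partial_rG_A=\sum_jG_{[a_j,A]}.$$
Every derivative at the two points is thus a sum of terms $\operatorname{tr}\rho CC^\dagger$ or $\operatorname{tr}\rho C^\dagger C$. Each such term is at least $|\operatorname{tr}\rho C|^2$. ∎

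Define the effective photon number $\kappa_j(\eta,s)=1/(\eta h_j(\eta,s))-\sigma$. For the input $\tau_x$ it equals $x$. Since $\operatorname{tr}\rho_\eta[A_\eta,a_j^\dagger]=\eta^{-1/2}\operatorname{tr}\rho[A,a_j^\dagger]$, formula (11) becomes
$$\kappa_j(\eta,s)=\inf\big\{sG_A(\beta,\alpha)+tG_A(\alpha,\beta)-\sigma:\ \operatorname{tr}\rho[A,a_j^\dagger]=1\big\}. \tag{12}$$

### C. A Stam Inequality with a Moving Metric

The usual Stam inequality compares two transmissivities at the same $s$. The next lemma lets $s$ move.

**Lemma 3.** *Let $0<\eta'\le\eta$, $\eta+\eta'\le1$ and $\lambda=\eta'/\eta$. If $s,s'\in(0,1)$ satisfy*
$$s'\ge\lambda^2s,\qquad t'\ge\lambda t,\qquad\sigma'\ge\sigma, \tag{13}$$
*then $\kappa_j(\eta',s')\ge\kappa_j(\eta,s)$.*

*Proof.* Put $y=1/\eta$, $y'=1/\eta'$, $u=y-1$ and $v=y'-1$. The condition $\eta+\eta'\le1$ means $uv\ge1$. Hence $v\ge1$ and $1/v\le u\le v$.

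Call an entire function *admissible* if its Taylor coefficients at $1$ are nonnegative. Such a function $F$ satisfies $F(0)\le F(y')$ and $F(1)\le F(y')$. Define
$$T_{s,s'}F=s'F(y')-sF(y)+(s-s')F(0).$$

*1) Two scalar inequalities.* We claim that, for admissible $F$,
$$T_{s,s'}F\ge(s'y'-sy)F'(1)\quad\text{if }s'\ge\lambda s, \tag{14}$$
$$T_{s,s'}F\ge(s'y'-sy)F'(0)\quad\text{if }\lambda^2s\le s'\le\lambda s. \tag{15}$$
It suffices to take $F(p)=(p-1)^k$. For $k=0,1$ both are equalities, so let $k\ge2$.

For (14), write
$$T_{s,s'}F=s'y'\phi_1(v)-sy\,\phi_1(u),\qquad\phi_1(z)=\frac{z^k-(-1)^k}{z+1}.$$
Here $s'y'\ge sy$ and $\phi_1(v)\ge0$, so we need only $\phi_1(u)\le\phi_1(v)$. For even $k$, $\phi_1$ is a difference quotient of a convex function. For odd $k$, it is at most $1$ on $[0,1]$ and increases from $1$ on $[1,\infty)$.

Both sides of (15) are affine in $s'$, and the endpoint $s'=\lambda s$ is covered by (14). At $s'=\lambda^2s$, their difference is $sy^2(\phi_2(v)-\phi_2(u))$, where
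$$\phi_2(z)=\frac{z^k-(-1)^k-k(-1)^{k-1}(z+1)}{(z+1)^2}=k(k-1)\int_0^1(1-\xi)\big(\xi(z+1)-1\big)^{k-2}d\xi.$$
For odd $k$, $\phi_2$ is increasing. For even $k$ it is convex, so it suffices to check $u=1/v$. There
$$\phi_2(v)-\phi_2(1/v)=\frac{v}{(v+1)^2}\Big[v^{k-1}-v^{1-k}-(k-1)(v-v^{-1})\Big]\ge0,$$
because $\sinh((k-1)\xi)\ge(k-1)\sinh\xi$ for $\xi\ge0$.

*2) Application to $G$.* Fix $A$ as in (12) and write $G=G_A$. By Lemma 2, the functions
$$V(p)=G(\alpha+p,\alpha),\qquad U(r)=G(\alpha,\alpha+r),\qquad\tilde U(r)=(\partial_pG)(\alpha,\alpha+r)$$
are admissible, as is $V'$, and $V'(1),\tilde U(1)\ge1$. Moreover $V(0)=U(0)$ and $V'(0)=\tilde U(0)$. Hence both $V'(y')$ and $\tilde U(y')$ are at least $\Theta=\max\{1,V'(0)\}$.

Let $\varepsilon=\alpha'-\alpha\ge0$. Dropping nonnegative Taylor terms gives
$$G(\beta',\alpha')\ge V(y')+\varepsilon V'(y'),\qquad G(\alpha',\beta')\ge U(y')+\varepsilon\tilde U(y').$$
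Since $V(0)=U(0)$, it follows that
$$s'G(\beta',\alpha')+t'G(\alpha',\beta')-sG(\beta,\alpha)-tG(\alpha,\beta)\ge\varepsilon\Theta+T_{s,s'}V+T_{t,t'}U.$$
The last term is nonnegative by (14). Note that $\sigma'-\sigma=\varepsilon+s'y'-sy$. If $s'\ge\lambda s$, then (14) bounds the right side below by $\sigma'-\sigma$. Otherwise, (15) bounds it below by $(\sigma'-\sigma)\Theta\ge\sigma'-\sigma$. Taking the infimum in (12) proves the lemma. ∎

### D. Matching the Weights

**Lemma 4.** *Let $x\ge0$, and let $\eta,\eta'$ be as in Lemma 3. For $s\in(0,1)$, define $s'$ by*
$$\frac1{\dot m(\eta')}\int_0^{s'}w_{\eta'}=\frac1{\dot m(\eta)}\int_0^{s}w_\eta. \tag{16}$$
*Then (13) holds.*

*Proof. 1) The case $x\ge b$.* Here $X\ge X'$, so $w_{\eta'}/w_\eta$ is nonincreasing. Thus $s'\le s$, and $t'\ge\lambda t$.

Also $\dot m(\eta')\ge\dot m(\eta)$, so $\int_0^{s'}w_{\eta'}\ge\int_0^sw_\eta$. In the variable $\xi=s(s+2b)/\eta^2$,
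$$w_\eta(s)\,ds=\frac{d\xi}{2\big(\sqrt{\xi+b^2/\eta^2}+x-b\big)^2}.$$
This density decreases when $\eta$ is replaced by $\eta'$. Therefore $s'(s'+2b)/\eta'^2\ge s(s+2b)/\eta^2$. As $s'\le s$, this gives $s'\ge\lambda^2s$. As $\sigma=\sqrt{\xi+b^2/\eta^2}-b$, it also gives $\sigma'\ge\sigma$.

*2) The case $x<b$.* Here $0<X\le X'<b$, so $w_{\eta'}/w_\eta$ is nondecreasing and $s'\ge s$. This gives the first and third conditions of (13).

For the second condition, (3) and $\eta=(b-X)/(b-x)$ give
$$\frac{(1+X)^2\dot m(\eta)}{\eta}=(b-x)\Big[1+\frac{b+H(X)}{X(b-X)}\Big],\qquad H(X)=X(1+X)^2L(X)-X. \tag{17}$$
We have $H(0+)=0$. Since $L(X)\ge2/(1+2X)$,
$$\frac{dH}{dX}=(1+X)(1+3X)L(X)-(2+X)\ge0.$$
Moreover $X+X'=2b-(\eta+\eta')(b-x)\ge b$, so $X'(b-X')\le X(b-X)$. Thus (17) does not decrease when $\eta$ is replaced by $\eta'$.

Since $w_{\eta'}$ is decreasing, for $0\le\xi\le1$ we obtain
$$\frac{\lambda\,w_{\eta'}(1-\lambda\xi)}{\dot m(\eta')}\le\frac{\lambda\,w_{\eta'}(1-\xi)}{\dot m(\eta')}\le\frac{\lambda(1+X)^2}{(1+X')^2}\,\frac{w_\eta(1-\xi)}{\dot m(\eta')}\le\frac{w_\eta(1-\xi)}{\dot m(\eta)}.$$
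Integrating over $\xi\in[0,t]$ and comparing with (16) gives $t'\ge\lambda t$. ∎

*Proof of Theorem 1.* Since $s+X=\eta(x+\sigma)$, identity (10) reads
$$\dot\Gamma(\eta)=\frac1n\sum_j\int_0^1w_\eta(s)\,J(\kappa_j(\eta,s),\sigma)\,ds,$$
where
$$J(\kappa,\sigma)=\frac{(x+\sigma)^2}{\kappa+\sigma}-(x+\sigma)=x-\kappa+\frac{(x-\kappa)^2}{\kappa+\sigma}.$$
On $\{\kappa+\sigma>0\}$, the first expression shows that $J$ is nonincreasing in $\kappa$. The second shows that it is nonincreasing in $\sigma$.

By Lemmas 3 and 4, $J$ does not increase along the map $s\mapsto s'$ of (16). That map carries the probability density $w_\eta/\dot m(\eta)$ to $w_{\eta'}/\dot m(\eta')$. Hence
$$\frac{\dot\Gamma(\eta')}{\dot m(\eta')}\le\frac{\dot\Gamma(\eta)}{\dot m(\eta)}\qquad\text{whenever }0<\eta'\le\eta\text{ and }\eta+\eta'\le1.$$
Cauchy's mean value theorem on $[\eta_-,\eta_0]$ and on $[\eta_0,\eta_+]$ now gives (5). For $\rho=\tau_x$ we have $\Gamma\equiv0$. ∎

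## V. The Minimum Entropy Difference

This section proves Theorem 2. Fix $0<\eta\le\eta_*$ and take $x=0$, so that $X=\nu$. Put
$$L=L(\nu),\qquad\theta=\frac1L-\nu,\qquad q=\frac1{\beta-1}=\frac{\eta}{1+\nu-\eta}.$$
The number $\theta$ is the mean of the probability density $L(1+\nu)^{1-\xi}\nu^\xi$ on $[0,1]$, so $0<\theta<1$. If $\eta\le1/(1+e)$, then $q\le1/e$. If $\eta\le b/(1+b)$, then $\alpha\ge1$ and $\beta>2$. In both cases $q<1$.

**Lemma 5.** *Let $B$ be a finite matrix in the eigenbasis of $\rho_\eta$, and let $A=\Phi_\eta^*(B)$. Then*
$$\operatorname{tr}\rho A^\dagger A\le\sum_{l,i}|B_{li}|^2p_l^{\theta}p_i^{1-\theta}. \tag{18}$$

*Proof.* Regard $G_A(0,r)$ as a quadratic form in $A_\eta$. Let $\mathcal G_r(B,C)$ be the associated sesquilinear form, linear in $B$. Expand it about $(0,1)$ and about $(1,0)$, and apply the Cauchy–Schwarz inequality to the Taylor series. Since $\beta-1\ge1$, Lemma 2 gives
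$$|\mathcal G_r(B,C)|\le\|B\|_0\|C\|_0\quad\text{if }|r-1|\le1/q, \tag{19}$$
$$|\mathcal G_r(B,C)|\le\|B\|_1\|C\|_1\quad\text{if }|r|\le\alpha. \tag{20}$$
By density, $\mathcal G_r$ extends to all bounded operators for $r$ in the disk of (19). The extension is continuous in $r$ on that disk and holomorphic inside it. It satisfies (20) where the two disks overlap, and $\mathcal G_1(B,B)=\operatorname{tr}\rho A^\dagger A$.

On the strip $0\le\operatorname{Re}\omega\le1$, put
$$u=q^{\omega/\theta},\qquad r(\omega)=1-\frac1q\,\frac{q-u}{1-qu}=\frac{u(1-q^2)}{q(1-qu)}.$$
Since $|u|\le1$, the point $r(\omega)$ lies in the disk of (19). Also $r(\theta)=1$.

On the line $\operatorname{Re}\omega=1$ we have $|u|=u_0:=q^{1/\theta}$, and
$$|r(\omega)|\le\frac{u_0(1-q^2)}{q(1-qu_0)}\le\alpha.$$
To verify the last inequality, note that the middle expression increases with $u_0$. If $\alpha\ge1$, then $u_0\le q$ bounds it by $1$. If $q\le1/e$, then $u_0\le e^{-L}=\nu/(1+\nu)$ bounds it by $\alpha(1+\nu-\eta)/(1+\nu-q\nu)$. This is at most $\alpha$ because $q\nu\le\eta$.

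Let $B^{(\omega)}$ have entries $B_{li}(p_l/p_i)^{(\theta-\omega)/2}$, and set $F(\omega)=\mathcal G_{r(\omega)}(B^{(\omega)},B^{(\bar\omega)})$. This function is bounded and continuous on the strip, and holomorphic inside it. Its modulus is at most the right side of (18) on $\operatorname{Re}\omega=0$ by (19), and on $\operatorname{Re}\omega=1$ by (20). The three-lines theorem at $\omega=\theta$ gives (18). ∎

*Proof of Theorem 2.* Fix a mode $j$, and let $P_j=\operatorname{tr}\rho a_j^\dagger a_j$. Differentiating (2) with respect to $\bar z_j$ gives
$$Q:=(1+\nu)a_j\rho_\eta-\nu\rho_\eta a_j=\sqrt\eta\,\Phi_\eta(a_j\rho).$$
Hence, with $A=\Phi_\eta^*(B)$,
$$|\operatorname{tr}B^\dagger Q|^2=\eta\,|\operatorname{tr}\rho A^\dagger a_j|^2\le\eta P_j\operatorname{tr}\rho A^\dagger A.$$
Bound the last factor by (18), or by (19) at $r=1$, and optimize over finite matrices $B$. This gives
$$\sum_{l,i}\frac{|Q_{li}|^2}{p_l^\theta p_i^{1-\theta}}\le\eta P_j,\qquad\sum_{l,i}\frac{|Q_{li}|^2}{p_i}\le\eta P_j. \tag{21}$$

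Define
$$\Psi(s)=\sum_{l,i}\frac{|Q_{li}|^2}{sp_l+tp_i}-\eta P_j.$$
We have $Q_{li}=a_{li}\big[(sp_l+tp_i)-(s+\nu)(p_l-p_i)\big]$ and $\sum|a_{li}|^2(sp_l+tp_i)=\eta P_j+\nu+s$. Expanding the square gives
$$\Psi(s)=(s+\nu)^2\Big(h_j(\eta,s)-\frac1{s+\nu}\Big). \tag{22}$$

Two integral formulas for the logarithmic mean, followed by Jensen's inequality, give
$$\int_0^1\frac{ds}{(s+\nu)(sp_l+tp_i)}=\Big[\int_0^1\big((1+\nu)p_i\big)^{1-\xi}(\nu p_l)^\xi\,d\xi\Big]^{-1}\le\frac{L}{p_l^\theta p_i^{1-\theta}}.$$
With the first inequality of (21), this shows that $\int_0^1\Psi(s)(s+\nu)^{-1}ds\le0$.

The function $\Psi$ is convex, and $\Psi(0)\le0$ by the second inequality of (21). So there is $s_0\in[0,1]$ such that $\Psi\le0$ before $s_0$ and $\Psi\ge0$ after it. Since $(s+b)/(s+\nu)$ is positive and decreasing,
$$\int_0^1\frac{s+b}{(s+\nu)^2}\Psi(s)\,ds\le\frac{s_0+b}{s_0+\nu}\int_0^1\frac{\Psi(s)}{s+\nu}\,ds\le0.$$
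By (10) and (22), $\dot\Gamma(\eta)\le0$. As $\Gamma(\eta)=g((1-\eta)b)-f(\eta)$, the theorem follows. ∎

## VI. Receivers with Unequal Noise Temperatures

For the classical complex scalar Gaussian channel, circularly symmetric layers are optimal for all noise variances. We now show that degradedness alone does not guarantee this for bosonic channels.

**Theorem 4.** *There is a degraded broadcast channel with two receivers and an eavesdropper, whose marginals are thermal attenuators with different noise photon numbers, with the following property. Some achievable secrecy rate pair lies outside the region of secret superposition coding with circularly symmetric Gaussian layers, even with time sharing.*

*Proof.* Describe a marginal by an interval $[\alpha,\beta]$. It has transmissivity $\eta=1/(\beta-\alpha)$ and adds $\nu=\eta\alpha$ noise photons. For small $\delta>0$, give $Y_1$, $Y_2$ and $Z$ the intervals
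$$[1-\delta,5],\qquad[1,5],\qquad[1,5+\delta].$$
All transmissivities are at most $1/4$, so a pure-loss splitter followed by local additive noise realizes the channel. A quantum-limited amplifier degrades $Y_1$ to $Y_2$, and pure loss degrades $Y_2$ to $Z$. Take $P=2$.

For $i\in\{1,2,Z\}$, let $S_i(x)=g(\eta_ix+\nu_i)$, and let $F_i$ be the distribution function of the uniform law on the $i$th interval. Then
$$m_i(x):=S_i'(x)=\int_0^1\frac{ds}{x+t\alpha_i+s\beta_i}=\int_0^\infty\frac{F_i(\sigma)}{(x+\sigma)^2}\,d\sigma.$$
Define $\mu$ by $\mu-1=(m_1-m_2)/(m_2-m_Z)$ at $x=1$. As $\delta\to0$,
$$\mu-1\to\frac{\int_0^1(1-s)(2+4s)^{-2}ds}{\int_0^1s\,(2+4s)^{-2}ds}>1. \tag{23}$$

Circular layers with cumulative powers $x_1\le x_2$ give
$$R_1+\mu R_2=\psi(x_1)+\mu(S_2-S_Z)(x_2)-(S_1-S_Z)(0),\qquad\psi=S_1+(\mu-1)S_Z-\mu S_2.$$
The function $F_1+(\mu-1)F_Z-\mu F_2$ changes sign once, from positive to negative, at some point $\sigma_0$. Hence $(x+\sigma_0)^2\psi'(x)$ is decreasing. Since $\psi'(1)=0$, the maximum of $\psi$ is at $x=1$. Also, $S_2-S_Z$ is increasing and concave because $F_2\ge F_Z$. Thus $(x_1,x_2)=(1,2)$ maximizes $R_1+\mu R_2$, even with time sharing.

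Now give the real and imaginary parts of the first layer the variances $(1\pm\epsilon)/2$, and those of the second layer the variances $(1\mp\epsilon)/2$. The law of their sum is unchanged. With $X_i=\eta_i+\nu_i$, the entropy $S_i(1)$ is replaced by
$$g\Big(\sqrt{(X_i+\tfrac12)^2-\eta_i^2\epsilon^2}-\tfrac12\Big)=S_i(1)-\frac{\epsilon^2m_i(1)}{2+\alpha_i+\beta_i}+O(\epsilon^4).$$
For small $\epsilon$, the new rates are achievable by Appendix B. Using $\psi'(1)=0$, the weighted sum changes by
$$\frac{\epsilon^2\delta}{8}\Big[\frac{(\mu-1)m_Z(1)}{8+\delta}-\frac{m_1(1)}{8-\delta}\Big]+O(\epsilon^4).$$
By (23), the bracket is positive for small $\delta$. The change is then positive for small $\epsilon\ne0$. ∎

## VII. Conclusion

We determined the secrecy capacity region of the bosonic broadcast channel with a common noise temperature and an external eavesdropper. The result holds for all parameters under coherent-state signaling. It holds for arbitrary quantum encoders when $b=0$ or $\eta_1\le\eta_*$. With unequal temperatures, circular Gaussian layers can be suboptimal.

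We have not settled the case of nonclassical encoders with $b>0$ and $\eta_1>\eta_*$. Theorem 1 remains valid there, and the only missing step is the single-receiver inequality (7).

## Appendix

### A. Proof of Lemma 1

The channel $\Phi_\eta$ is pure loss with transmissivity $\eta/(1+\nu)$, followed by a quantum-limited amplifier with gain $1+\nu$. Pure loss preserves regularity. For multi-indices $k,l$, the amplifier maps $a^{\dagger k}|0\rangle\langle0|a^l$ to $(1+\nu)^{-(|k|+|l|)/2}a^{\dagger k}\tau_\nu a^l$. Hence
$$\rho_\eta=\sum_{|k|,|l|\le M}c_{kl}(\eta)\,a^{\dagger k}\tau_\nu a^l,\qquad\rho_\eta\ge c\,\tau_\nu,$$
with smooth coefficients and some $c>0$. In particular, $\rho_\eta$ is faithful and $0\le-\log\rho_\eta\le C(1+\hat N)$, where $\hat N$ is the total photon number.

The Fock matrices of $\rho_\eta$ and of its $\eta$-derivatives are banded. Their entries at photon number $N$ are bounded by a polynomial in $N$ times $(\nu/(1+\nu))^N$, with constants locally uniform in $\eta$. For $\Xi=\rho_{\eta+\delta}-\rho_\eta$ and small $\delta$, the relative entropy therefore satisfies
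$$S(\rho_{\eta+\delta}\|\rho_\eta)\le\operatorname{tr}\Xi\rho_\eta^{-1}\Xi\le c^{-1}\operatorname{tr}\Xi\tau_\nu^{-1}\Xi=O(\delta^2).$$
Also, $(1+\hat N)^{1/2}\rho_\eta(1+\hat N)^{1/2}$ is differentiable in trace norm. The identity
$$S(\rho_{\eta+\delta})-S(\rho_\eta)=-\operatorname{tr}\Xi\log\rho_\eta-S(\rho_{\eta+\delta}\|\rho_\eta)$$
now gives $n\dot f=-\operatorname{tr}\dot\rho_\eta\log\rho_\eta$.

The master equation is
$$-\eta\dot\rho_\eta=\sum_j\big((1+b)\mathcal D[a_j]+b\,\mathcal D[a_j^\dagger]\big)\rho_\eta,\qquad\mathcal D[a]\rho=a\rho a^\dagger-\tfrac12\{a^\dagger a,\rho\}.$$
So mode $j$ contributes to $n\eta\dot f$ the amount
$$\sum_{l,i}|a_{li}|^2\big((1+b)p_i-bp_l\big)\log\frac{p_l}{p_i}.$$
This sum converges absolutely. The terms with $p_i\log p_l$ and $p_l\log p_i$ are controlled by $-\log\rho_\eta\le C(1+\hat N)$. The remaining terms are controlled by the Cauchy–Schwarz inequality, since $\operatorname{tr}\rho_\eta\hat N^2<\infty$ and $\sum_ip_i\log^2p_i\le C\operatorname{tr}\sqrt{\rho_\eta}<\infty$.

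Finally, substitute
$$\log\frac{p_l}{p_i}=\int_0^1\frac{p_l-p_i}{sp_l+tp_i}\,ds,\qquad(1+b)p_i-bp_l=(sp_l+tp_i)-(s+b)(p_l-p_i).$$
The contribution becomes $1-\int_0^1(s+b)h_j(\eta,s)\,ds$. ∎

### B. Achievability and Equivocation Calculation

We combine the scheme of [2] with standard quantum packing and covering arguments [21]–[23]. The proof covers both the SBBC and the channel of Section VI.

Let $u_1,\dots,u_K$ be independent centered complex Gaussian amplitudes, not necessarily circular, with total power less than $P$. For an output $Y$, let $\sigma_{Y,k}$ be its state when the coherent state $|u_1+\dots+u_k\rangle$ is sent, averaged over the amplitudes. Put $\chi_k(Y)=S(\sigma_{Y,k})-S(\sigma_{Y,k-1})$.

Discard layers of zero power, and assume $\chi_k(Y_k)>\chi_k(Z)$ for the others. We show that all rates $R_k<\chi_k(Y_k)-\chi_k(Z)$ are achievable. Circular layers with powers $x_k-x_{k-1}$ then give (4), after taking the closure.

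*1) Codebook and encoding.* Choose $\tilde R_k>\chi_k(Z)$ with $R_k+\tilde R_k<\chi_k(Y_k)$. Layer $k$ has $e^{nR_k}$ bins of $e^{n\tilde R_k}$ codewords, all drawn i.i.d. from the law of $u_k$. The transmitter picks a uniform codeword from bin $W_k$ of each layer and sends the coherent state whose amplitude is their sum. The power constraint holds with probability tending to one.

*2) Typical projectors.* Fix an output $Y$, a layer $k$ and a small $\delta>0$. Let $\rho_u$ be $\sigma_{Y,k-1}^{\otimes n}$ displaced by the received codeword $u$. Its mean over $u$ is $\sigma_{Y,k}^{\otimes n}$. Let $\Pi_u$ and $\Pi$ be the $\delta$-typical projectors of these two states. One-mode Gaussian states have geometric spectra, so the atypical probabilities are exponentially small.

*3) Decoding.* Use the square-root measurement of the operators $\Pi\Pi_u\Pi$. For independent codewords $u$ and $u'$,
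$$\mathbb E\operatorname{tr}\rho_u\Pi\Pi_{u'}\Pi\le e^{-n(\chi_k(Y)-2\delta)}.$$
By the Hayashi–Nagaoka inequality [21], the expected error is exponentially small if $R_k+\tilde R_k<\chi_k(Y)-2\delta$.

Receiver $l$ decodes layers $K,\dots,l$ in turn and undoes each displacement. The measurement for a layer does not depend on the lower codebooks. Averaging over those codebooks therefore produces exactly the states $\rho_u$. Degradedness gives $\chi_k(Y_l)\ge\chi_k(Y_k)$ for $k\ge l$. By the gentle measurement lemma, as in [22], the total expected error is exponentially small.

*4) Equivocation.* Take $Y=Z$ and $\tilde\rho_u=\Pi\Pi_u\rho_u\Pi_u\Pi$. The mean trace distance between $\tilde\rho_u$ and $\rho_u$ is exponentially small. Moreover,
$$\operatorname{tr}\tilde\rho_u^2\le e^{-n(S(\sigma_{Z,k-1})-\delta)},\qquad\operatorname{rank}\Pi\le e^{n(S(\sigma_{Z,k})+\delta)}.$$
Bound the trace norm by $\sqrt{\operatorname{rank}\Pi}$ times the Hilbert–Schmidt norm. The average of $\tilde\rho_u$ over a bin then has expected distance at most $e^{-n(\tilde R_k-\chi_k(Z)-2\delta)/2}$ from its mean.

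Thus random displacement by a bin of layer $k$ maps $\sigma_{Z,k-1}^{\otimes n}$ exponentially close to $\sigma_{Z,k}^{\otimes n}$, in expectation. Random displacements do not increase trace distance. Summing over the layers, the eavesdropper's state is on average exponentially close to $\sigma_{Z,K}^{\otimes n}$, which does not depend on $W$.

By Markov's inequality, some codebook meets the power, error and distance bounds together. Since the message set has size $e^{O(n)}$, continuity of conditional entropy [20] gives $I(W;Z^n)\to0$. ∎
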